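\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\avg}{avg}

\begin{document}

\title{Which Two-Part Tariffs Make Quasiconcave Utilities Easy?\\
A Dichotomy for Large Exchange Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equilibria of Arrow-Debreu markets are PPAD-hard to approximate even for very simple utility functions. Vazirani proposed a price-discriminating middleman as a way of making general utility functions tractable. We study this proposal in exchange markets with arbitrary endowments and a continuum of traders of finitely many types. The middleman uses a {\em tariff}, which maps a trader's willingness to pay for access to the market to a probability of serving her and a distribution of her entry fee.

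We classify all tariffs that are Lipschitz, are efficiently computable, and have a non-decreasing probability of service. If the tariff satisfies two explicit conditions, then aggregate excess demand is monotone, and a t\^atonnement finds an $\eps$-equilibrium in time polynomial in the input size and $1/\eps$. This holds for all continuous, monotone, quasiconcave utilities, given only by comparisons. Under every other such tariff the problem is PPAD-hard, even for concave utilities. Among these tariffs, perfect price discrimination is the only one on the easy side that serves everybody and pays no subsidies. If traders may be left out there are others. One of them, a uniformly random posted entry fee, requires no knowledge of the traders' utilities.
\end{abstract}

\section{Introduction}

The existence theorem of Arrow and Debreu \cite{AD} asks little of utility functions beyond continuity and quasiconcavity. At this level of generality, aggregate excess demand has essentially no structure \cite{Debreu74}, and the algorithmic record reflects this. Exchange markets can be solved for linear utilities \cite{Jain} and under gross substitutability \cite{CMV}, and price adjustment converges under suitable stability and continuity hypotheses on excess demand \cite{Goktas}. They are PPAD-hard for Leontief utilities \cite{CSVY}, for separable piecewise-linear concave utilities \cite{CDDT,VY}, and for many other families \cite{CPY}. Even Fisher markets are hard to clear within a constant \cite{DFHM}.

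One response is to look for a feature of real markets that the model omits. Goel and Vazirani \cite{GV} added to Fisher's model a middleman who charges buyers for the utility they receive, and showed that separable piecewise-linear concave utilities then become easy. Vazirani \cite{Va10} extended this to non-separable concave utilities by maximizing $\sum_i m_i\log f_i$; see \cite{GTV} for the relation of this program to competitive equilibrium. His stated target was the class of quasiconcave utilities. The argument for that class needs the objective to have convex upper level sets, and this can fail: in the symmetric example of \cite[Section 4.1]{Va10}, the midpoint of two optimal solutions is not optimal. The journal version \cite{Va13} is stated for concave utilities.

Economists have found a different source of structure. Hildenbrand \cite{Hil} showed that if incomes are fixed and have a non-increasing density, then aggregate demand is monotone, whatever the preferences. In an exchange market, however, incomes move with prices. The extensions that we know of need collinear endowments, or preferences that are dispersed and independent of endowments \cite{Hil,Quah}. Random incomes have also been used to obtain existence and fairness with indivisible goods \cite{NTV}.

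In this paper we allow arbitrary endowments and all continuous, monotone, quasiconcave utilities. Within a broad class of two-part tariffs, we determine exactly which forms of price discrimination make the market easy.

\subsection{Two-part tariffs and our results}

The textbook instrument of price discrimination is the two-part tariff \cite{Oi}: everybody trades at the same unit prices, but each trader pays a personal entry fee. Unlike the charge per unit of utility in \cite{GV,Va10}, it depends only on ordinal preferences. The largest fee that a trader would pay is her {\em surplus} $s$. The part of the surplus that the middleman leaves her is her {\em rent}. A {\em tariff} specifies, for each $s$, the probability $\pi(s)$ that she is served and the distribution of her rent. The ordinary Arrow-Debreu market is the tariff with rent $s$, and perfect price discrimination is the tariff with rent $0$.

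We call a tariff {\em stabilizing} if, apart from an atom at $0$, the rent has a non-increasing density, and the inverse $\ell_s$ of this density satisfies
\[
\|\ell_s-\ell_{s'}\|_2^2\ \le\ 2\,(s-s')\,(\pi(s)-\pi(s'))\qquad\mbox{for all } s,s' .
\]
The first condition is Hildenbrand's. The second is what controls the dependence of incomes on prices. It says that rent may respond to surplus only to the extent that the probability of service does.

Our main result, Theorem \ref{thm.main}, covers all Lipschitz, efficiently computable tariffs with non-decreasing $\pi$. A stabilizing tariff admits a fully polynomial time approximation scheme for equilibrium, and every other tariff gives a PPAD-hard problem. In particular, the constant $2$ above is the exact boundary. Here are three consequences.

\begin{itemize}
\item If everybody is served and no fee is negative, then only perfect price discrimination is stabilizing. Leaving traders any fixed positive share of their surplus makes the market PPAD-hard.
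\item Suppose that each trader is quoted an entry fee drawn uniformly from $[0,1]$, where $1$ bounds the value of an endowment, and that she may decline. Then excess demand is monotone in every market, and the approximation scheme applies. The middleman needs no information about anyone's utility. The fees can equally be read as heterogeneous fixed costs of coming to the market.
\item There is a stabilizing tariff under which every trader's expected fee is zero, although not every trader is served.
\end{itemize}

Two special cases of the monotonicity theorem are classical. With no endowments it is Hildenbrand's theorem. Under perfect price discrimination, equilibrium prices minimize total surplus, which is a convex function; this goes back to \cite{Debreu51,Lue}, and see \cite{EEH} for perfect discrimination in general equilibrium. That marginal participants contribute a stabilizing term to demand was observed in \cite{NS}.

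Each type in our model is a continuum of traders, so with finitely many traders the market clears only in expectation. The running time is polynomial in $1/\eps$, not in $\log(1/\eps)$. We do not treat production.

\section{The Market Model}
\label{sec.model}

There are $g$ divisible goods, $n$ types of traders and a middleman. Type $i$ is a continuum of identical traders of rational mass $m_i>0$, where $\sum_i m_i=1$. Each of them has a rational endowment $\omega_i\in[0,1]^g$ and a utility function $f_i:\R_+^g\to\R$. We assume that $f_i$ is continuous, quasiconcave and {\em monotone}, i.e., $f_i(y)>f_i(x)$ whenever $y_j>x_j$ for all $j$. By continuity, $f_i$ is then non-decreasing. An algorithm may ask whether $f_i(x)\ge f_i(y)$, for rational $x$ and $y$. We drop the index $i$ when speaking of a generic trader.

Prices lie in the simplex $\Delta=\{p\in\R_+^g \mid p\cdot\one=1\}$, where $\one$ is the all-ones vector. Thus the unit of money is the {\em basket} containing one unit of each good. Define
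\[
e(p)=\inf\{p\cdot x \mid f(x)\ge f(\omega)\},\qquad s(p)=p\cdot\omega-e(p)\in[0,1].
\]
The number $s(p)$ is the trader's surplus. If she is served with rent $t\ge0$, she sells her endowment, pays the fee $s(p)-t$, and spends the remaining $e(p)+t$ on goods. If she is not served, she keeps her endowment. A negative fee is a subsidy.

A {\em tariff} is a family $(\mu_s)_{s\in[0,1]}$ of measures on an interval $[0,T]$ of rents, where $T$ is a positive integer. The total mass $\pi(s)\le1$ of $\mu_s$ is the probability of service. Call a function $\psi$ on $[0,T]$ a {\em test function} if $|\psi|\le1$ and $\psi$ is $1$-Lipschitz. Every tariff is assumed to satisfy the following.

\begin{description}
\item[(T1)] $\pi$ is non-decreasing.
\item[(T2)] There is a constant $L$ such that $|\int\psi\,d\mu_s-\int\psi\,d\mu_{s'}|\le L|s-s'|$ for all test functions $\psi$.
\item[(T3)] Given a rational $s$ and a rational piecewise-linear test function $\psi$, one can approximate $\int\psi\,d\mu_s$ within $\delta$ in time polynomial in the input length and $1/\delta$.
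\end{description}

The tariff is part of the model, and not of the input. For $\delta\ge0$, a bundle $x$ is {\em $\delta$-optimal for $(p,t)$} if

\begin{description}
\item[(O1)] $f(x)\ge f(\omega)$;
\item[(O2)] $p\cdot x\le e(p)+t+\delta$;
\item[(O3)] every $y$ with $f(y)\ge f(x)$ has $p\cdot y\ge e(p)+t-\delta$.
\end{description}

By quasiconcavity, these bundles form a convex set. For $\delta=0$ the bundle $x$ costs exactly $e(p)+t$ and is a cheapest way of attaining its utility. If $p\cdot x>0$, it also maximizes utility within this budget, since a better affordable bundle could be scaled down slightly, contradicting (O3).

A {\em $\delta$-response} at $p$ is a pair $(\hat s,x(\cdot))$. Here $\hat s\in[0,1]$ is within $\delta$ of $s(p)$, and $x(\cdot)$ is a $\mu_{\hat s}$-integrable function such that $x(t)$ is $\delta$-optimal for $(p,t)$ for $\mu_{\hat s}$-almost every $t$. The {\em trade} of the response is
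\[
z=\int (x(t)-\omega)\,d\mu_{\hat s}(t).
\]
An {\em $\eps$-equilibrium} consists of prices $p\in\Delta$ and a division of each type into finitely many groups, subject to these conditions:

\begin{enumerate}
\item Each group has an $\eps$-response at $p$.
\item The {\em excess demand} $Z$, which is the sum of the trades weighted by the masses of the groups, satisfies $Z_j\le p\cdot Z+\eps$ for every good $j$.
\end{enumerate}

An {\em equilibrium} is a $0$-equilibrium. To interpret Condition 2, note that $R=-p\cdot Z$ is the middleman's net revenue. He takes it as $R$ baskets, or supplies baskets if subsidies make $R$ negative. For $\eps=0$ the condition reads $Z+R\one\le0$, and since $p\cdot(Z+R\one)=0$, equality holds for every good of positive price. In general, no good is oversold by more than $\eps$, and the unsold goods are worth at most $\eps$.

\subsection{Stabilizing tariffs}
\label{sec.stab}

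The first of our two conditions is the following.

\begin{description}
\item[(S1)] For every $s$, the restriction of $\mu_s$ to $(0,\infty)$ has a non-increasing density.
\end{description}

Given (S1) and $h>0$, let $\ell_s(h)\in[0,T]$ be the length of the interval on which this density exceeds $h$. Slicing the density into horizontal layers gives
\begin{equation}
\label{eq.layer}
\int\psi\,d\mu_s=\mu_s(\{0\})\,\psi(0)+\int_0^\infty\!\!\int_0^{\ell_s(h)}\psi(t)\,dt\,dh .
\end{equation}

\begin{description}
\item[(S2)] For all $s,s'$: \ $\displaystyle\int_0^\infty(\ell_s(h)-\ell_{s'}(h))^2\,dh\le2(s-s')(\pi(s)-\pi(s'))$.
\end{description}

A tariff is {\em stabilizing} if it satisfies (S1) and (S2).

\begin{theorem}
\label{thm.main}
Fix a tariff satisfying (T1)--(T3).
\begin{enumerate}
\item[(a)] If it is stabilizing, then an $\eps$-equilibrium of any market with continuous, monotone, quasiconcave utilities can be computed deterministically, from comparisons, in time polynomial in the input length and $1/\eps$.
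\item[(b)] If it is not stabilizing, then finding the prices of an $\eps$-equilibrium is PPAD-hard for inverse polynomial $\eps$. This holds for explicitly given markets that have an equilibrium and whose utilities are concave and can be compared in polynomial time.
\end{enumerate}
\end{theorem}

Part (a) is proved in Sections \ref{sec.law} and \ref{sec.alg}, and part (b) in Section \ref{sec.hard}. We first work out what the conditions say about some natural tariffs.

\begin{corollary}
\label{cor.ex}
Among tariffs satisfying (T1)--(T3):
\begin{enumerate}
\item[(i)] A tariff with $\pi\equiv1$ is stabilizing iff it satisfies (S1) and $\mu_s$ does not depend on $s$. Such a tariff is perfect price discrimination followed by a random lump-sum rebate. If it pays no subsidies, the rebate is $0$.
\item[(ii)] A tariff in which the fee of a served trader is determined by $s$ is stabilizing iff that fee is $s$.
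\item[(iii)] Suppose that a fee is posted at random, with a Lipschitz distribution function $F$ on $[0,1]$ satisfying $F(0)=0$, and that a trader enters iff the fee is at most her surplus. This tariff is stabilizing iff $F$ is convex.
\item[(iv)] The tariff that serves a trader with probability $s$, at a fee uniform on $[-s,s]$, is stabilizing.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) The right side of (S2) vanishes, so (S2) holds iff $\ell_s$, and hence $\mu_s$, is independent of $s$. Without subsidies, $\mu_0$ is concentrated at $0$.

(ii) (S1) forbids atoms at positive rents. If all rents are $0$, then (S2) follows from (T1).

(iii) The rent has density $F'(s-t)$ on $(0,s)$, so (S1) holds iff $F$ is convex. In that case $\ell_s(h)=\max(0,s-c_h)$ for some $c_h$ independent of $s$. For $s>s'$ this gives $0\le\ell_s-\ell_{s'}\le s-s'$. Also $\int(\ell_s-\ell_{s'})\,dh=\pi(s)-\pi(s')$, and (S2) follows.

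(iv) Here $\ell_s(h)=2s$ for $h<1/2$, and $\ell_s(h)=0$ otherwise. So (S2) holds with equality.
\end{proof}

There is also a quantitative form of (i). If a stabilizing tariff leaves no rent at $s=0$, then by (\ref{eq.layer}) and (S2) the expected rent at surplus $s$ is $\frac12\int\ell_s^2\,dh\le s\,(\pi(s)-\pi(0))$. So the share of her surplus that a trader keeps is at most the probability $1-\pi(0)$ of excluding a trader who has none.

\section{The Law of Demand}
\label{sec.law}

\begin{theorem}
\label{thm.law}
Assume (S1). Let $(\hat s,x)$ and $(\hat s',x')$ be $\delta$-responses of the same trader at prices $p$ and $q$, with trades $z$ and $z'$. Then
\[
(p-q)\cdot(z-z')\ \le\ \frac12\int_0^\infty(\ell_{\hat s}-\ell_{\hat s'})^2\,dh-(\hat s-\hat s')(\pi(\hat s)-\pi(\hat s'))+8\delta .
\]
In particular, under a stabilizing tariff, $(p-q)\cdot(z-z')\le8\delta$.
\end{theorem}

\begin{proof}
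We measure the utility of each bundle by the rent needed to attain it at the other prices:
\begin{align*}
E(t)&=\inf\{q\cdot y\mid f(y)\ge f(x(t))\}-e(q),\\
E'(t')&=\inf\{p\cdot y\mid f(y)\ge f(x'(t'))\}-e(p).
\end{align*}
Both are measurable, being monotone functions of the utility attained, and both are non-negative by (O1). Clearly
\begin{equation}
\label{eq.slack}
q\cdot x(t)\ \ge\ e(q)+E(t).
\end{equation}
Together with (O2), this gives
\[
(p-q)\cdot(x(t)-\omega)\ \le\ t+\delta-E(t)-s(p)+s(q)\ \le\ (t-E(t)-\delta)-(\hat s-\hat s')+4\delta .
\]
Integrate against $\mu_{\hat s}$ and add the symmetric inequality. We obtain
\begin{align*}
(p-q)\cdot(z-z')\ \le\ &\int(t-E(t)-\delta)\,d\mu_{\hat s}(t)+\int(t'-E'(t')-\delta)\,d\mu_{\hat s'}(t')\\
&-(\hat s-\hat s')(\pi(\hat s)-\pi(\hat s'))+8\delta .
\end{align*}
Expand the two integrals by (\ref{eq.layer}). The atoms at $0$ contribute non-positive terms. Now fix a layer $h$, and write $\ell=\ell_{\hat s}(h)$ and $\ell'=\ell_{\hat s'}(h)$.

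Consider a point $(t,t')$ of the rectangle $[0,\ell]\times[0,\ell']$. If $f(x(t))\ge f(x'(t'))$, then (O3) for $x'(t')$ gives $t'\le E(t)+\delta$. Otherwise, (O3) for $x(t)$ gives $t\le E'(t')+\delta$. Up to a null set, the rectangle is therefore covered by the regions below the graphs of two non-negative functions. Comparing areas,
\[
\ell\ell'\ \le\ \int_0^\ell(E(t)+\delta)\,dt+\int_0^{\ell'}(E'(t')+\delta)\,dt' .
\]
Hence layer $h$ contributes at most $\ell^2/2+\ell'^2/2-\ell\ell'=(\ell-\ell')^2/2$. Integrating over $h$ proves the theorem.
\end{proof}

\section{The Algorithm}
\label{sec.alg}

We first show how to compute a trader's response. No smoothness of her utility function is needed. Let $\Delta_\kappa=\{p\in\Delta\mid p\ge\kappa\one\}$.

\subsection{Determining traders' responses}

\begin{lemma}
\label{lem.best}
Given rational $\kappa>0$, $p\in\Delta_\kappa$, $b\ge0$ and $\zeta\in(0,1)$, one can find in polynomial time a bundle $X(b)$ such that $p\cdot X(b)\le b+\zeta$, and $f(X(b))\ge f(y)$ for all bundles $y$ with $p\cdot y\le b$.
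\end{lemma}

\begin{proof}
We use two results from \cite{GLS}.

\begin{itemize}
\item (Theorems 4.3.2 and 4.4.4.) Let $U$ be a convex body with a membership oracle, a known inscribed ball and a known circumscribed ball. Given a point $c$ at distance more than $\beta$ from $U$, one can find in polynomial time a vector $a$ with $\|a\|_\infty=1$ such that $a\cdot y\le a\cdot c+\beta$ whenever the $\beta$-ball around $y$ lies in $U$.
\item (Theorem 3.2.1.) Let $Q$ be a closed convex set inside a known ball. Suppose that each query $(c,\beta')$ of the ellipsoid method is answered by a vector $a$ with $\|a\|_\infty=1$ and $a\cdot y\le a\cdot c+\beta'$ for all $y\in Q$. Then in polynomial time the method encloses $Q$ in an ellipsoid of volume at most any prescribed positive number.
\end{itemize}

Let $y^*$ maximize $f$ subject to $p\cdot y\le b$. The unknown cube $Q=y^*+[\zeta/3,2\zeta/3]^g$ lies in the polytope $P=\{x\ge0\mid p\cdot x\le b+\zeta\}$. Run the ellipsoid method with a target volume smaller than $(\zeta/3)^g$. Answer a query $c\notin P$ by a violated inequality of $P$.

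For a query $c\in P$, record $c$, and let $U$ be the set of $y\in[0,(b+\zeta)/\kappa+2]^g$ with $f(y)\ge f(c)$. This convex body contains $c+[0,2]^g$, and membership in it is decided by one comparison. Let $\beta=\min(\zeta/3,\beta'/(2g+1))$. By monotonicity, $c-2\beta\one$ is at distance at least $2\beta$ from $U$. Apply the first result to this point and answer with the vector $a$ that it returns. If $f(c)<f(y^*)$, then $U$ contains $y^*+[0,\zeta]^g$. In that case $a\cdot y\le a\cdot c+(2g+1)\beta$ on $Q$, so the answer is valid.

If no recorded point had $f(c)\ge f(y^*)$, all answers would be valid, and $Q$ would lie in an ellipsoid of smaller volume than its own. So the best recorded point can serve as $X(b)$.
\end{proof}

\begin{lemma}
\label{lem.response}
Given rational $\kappa>0$, $p\in\Delta_\kappa$ and $\delta\in(0,1)$, one can compute, in time polynomial in the input length and $1/\delta$, a piecewise-linear $\delta$-response at $p$ with bundles in $[0,(T+2)/\kappa]^g$. Its trade can be computed within $\delta$ in each coordinate in time polynomial in the input length, $1/\delta$ and $1/\kappa$.
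\end{lemma}

\begin{proof}
Let $\zeta=\delta/4$, and let $b$ be the least non-negative multiple of $\zeta$ with $f(X(b))\ge f(\omega)$. Then $e(p)\le b+\zeta$. Prices are positive, so the infimum defining $e(p)$ is attained, and hence $b\le e(p)+\zeta$. Thus $\hat e=b+\zeta$ lies in $[e(p),e(p)+2\zeta]$. Set $\hat s=\max(0,p\cdot\omega-\hat e)$.

For the multiples $t$ of $\zeta$ in $[0,T+\zeta]$, set $x(t)=X(\hat e+t)$. This bundle satisfies (O1) and costs at most $e(p)+t+3\zeta\le T+2$. A bundle $y$ that is at least as good costs at least $\hat e+t$. Otherwise, adding a little of every good to $y$ would give a better bundle within that budget. So $x(t)$ is $\delta$-optimal for every rent within $\zeta$ of $t$. Since $\delta$-optimal bundles form a convex set, linear interpolation gives a $\delta$-response. Its trade is computed by (T3), after rescaling.
\end{proof}

\subsection{Adjusting prices}

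\begin{proof}[Proof of Theorem \ref{thm.main}(a)]
Let $\eps\in(0,1)$, and set
\[
\sigma=\frac\eps4,\quad \kappa=\frac{\eps}{8g(T+3)},\quad D=\frac{T+2}{\kappa},\quad
\beta=\frac{\eps}{4(g+4)D},\quad \delta=\frac{\sigma\beta^3}{7},\quad \alpha=\frac{\delta}{g(D+2)^2}.
\]
Start with $p^1=\one/g$ and run $J=\lceil2/(\alpha\delta)\rceil$ rounds. In round $r$, compute a $\delta$-response of each type at $p^r$. Let $Z^r$ be the resulting excess demand, so that $-1\le Z^r_j\le D$. Compute $\tilde Z^r$, over a fixed denominator, with $\|\tilde Z^r-Z^r\|_\infty\le\delta$. Let $p^{r+1}$ be the Euclidean projection onto $\Delta_\kappa$ of
\[
p^r+\alpha(\tilde Z^r-\sigma p^r).
\]
Each round multiplies the common denominator of the prices by an integer of fixed polynomial length, so the whole computation takes polynomial time. Let $\bar p=\avg_r p^r$, and call round $r$ {\em good} if $\|p^r-\bar p\|_2\le\beta$. Output $\bar p$, and divide each type equally among its responses from the good rounds.

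{\em Most rounds are good.} Let $G^r=\sigma p^r-Z^r$ and $\tilde G^r=\sigma p^r-\tilde Z^r$. As in the usual analysis of projected gradient steps \cite{Zin}, for every $q\in\Delta_\kappa$,
\[
\|p^{r+1}-q\|_2^2\le\|p^r-q\|_2^2-2\alpha\,\tilde G^r\cdot(p^r-q)+\alpha^2g(D+2)^2 .
\]
Summing gives $\avg_r\tilde G^r\cdot(p^r-q)\le\delta$, and therefore
\begin{equation}
\label{eq.regret}
\avg_r\ G^r\cdot(p^r-q)\le3\delta\qquad\mbox{for all } q\in\Delta_\kappa .
\end{equation}
By Theorem \ref{thm.law}, $(G^r-G^u)\cdot(p^r-p^u)\ge\sigma\|p^r-p^u\|_2^2-8\delta$ for any two rounds $r,u$. Average over all pairs. The left side becomes $2\avg_rG^r\cdot(p^r-\bar p)\le6\delta$, and the right side becomes $2\sigma\avg_r\|p^r-\bar p\|_2^2-8\delta$. Hence
\[
\avg_r\|p^r-\bar p\|_2^2\le7\delta/\sigma=\beta^3 .
\]
So at most a $\beta$ fraction of the rounds are not good, and $\avg_r\|p^r-\bar p\|_2\le\beta$.

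{\em Condition 1.} In a good round, passing from $p^r$ to $\bar p$ multiplies the cost of every bundle by a factor within $1\pm\beta/\kappa$. So $e$ changes by at most $\beta/\kappa$, and $s$ by at most $2\beta/\kappa$. The budgets in (O2) and (O3) are at most $T+2$. A $\delta$-response at $p^r$ is therefore a response at $\bar p$ with error at most $\delta+(T+3)\beta/\kappa\le\eps$.

{\em Condition 2.} Let $Z$ be the average of $Z^r$ over the good rounds. By (\ref{eq.regret}), $\avg_rZ^r\cdot(q-p^r)\le3\delta+\sigma$. Replacing $p^r$ by $\bar p$ costs at most $gD\beta$. Restricting to good rounds changes each coordinate of the average of the $Z^r$ by at most $2D\beta$. Thus
\[
Z\cdot(q-\bar p)\le3\delta+\sigma+(g+4)D\beta\le3\eps/4\qquad\mbox{for all } q\in\Delta_\kappa .
\]
Fix a good $j$, and let $q$ give price $\kappa$ to every other good. Since $Z\ge-\one$, we have $Z\cdot q+1\ge(1-g\kappa)(Z_j+1)$. By (O2), $\bar p\cdot Z\le T+1$, so $Z\cdot q\le T+2$ and $Z_j+1\le2(T+3)$. Therefore
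\[
Z_j\le Z\cdot q+g\kappa(Z_j+1)\le\bar p\cdot Z+3\eps/4+\eps/4 . \qedhere
\]
\end{proof}

\section{All Other Tariffs are Hard}
\label{sec.hard}

For smooth functions $a,b$ on $[0,T]$ and a continuously differentiable $k\ge0$ with compact support in $(0,1)$, define
\[
B_k(a,b)=\int_0^1\!\!\int\Big[k(s)\,a'(t)\,\big(b(t)-b(0)\big)-k'(s)\,b(0)\,a(t)\Big]\,d\mu_s(t)\,ds .
\]
In this section primes denote derivatives. We will see that $-B_k$ describes how excess demand responds to prices, in a population whose surpluses have density $k$. We first show that this form has a negative direction unless the tariff is stabilizing. We then use that direction to build an arbitrary linear excess demand.

\subsection{Finding an unstable direction}

\begin{lemma}
\label{lem.neg}
If $B_k(a,a)\ge0$ for all smooth $a$ and all smooth $k\ge0$ with compact support in $(0,1)$, then the tariff is stabilizing.
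\end{lemma}

\begin{proof}
{\em (S1).} Let $a$ be smooth with compact support in $(0,\infty)$. Then $2B_k(a,a)=\int k(s)\int(a^2)'\,d\mu_s\,ds$. The inner integral is continuous in $s$ by (T2), so it is non-negative for every $s\in[0,1]$. Let $a^2$ range over the translates of a mollifier that is the square of a smooth function. We find that the mollified $\mu_s$ is non-increasing away from a small neighborhood of $0$. Letting the mollifier shrink, the distributional derivative of $\mu_s$ on $(0,\infty)$ is non-positive. This is (S1).

{\em (S2).} We interpolate linearly between two rent scales, as in the dynamic formulation of optimal transport \cite{BB}. Fix $0<s_0<s_1<1$, and let $d=s_1-s_0$. Let $\phi$ be a smooth increasing diffeomorphism of $[0,T]$. For $\lambda\in[0,1]$, define $b_\lambda$ on $[0,T]$ by
\[
b_\lambda\big((1-\lambda)\tau+\lambda\phi(\tau)\big)=\phi(\tau)-\tau .
\]
Then $b_\lambda(0)=0$, and differentiating in $\lambda$ gives $\partial_\lambda b_\lambda=-b_\lambda b_\lambda'$. Let $a_\lambda=b_\lambda-d$, and let $k_\lambda(s)=\chi(s-s_0-\lambda d)$ for a narrow mollifier $\chi$. Then
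\[
\frac{d}{d\lambda}\int\!\!\int k_\lambda a_\lambda\,d\mu_s\,ds
=-\int\!\!\int\big[d\cdot k_\lambda'a_\lambda+k_\lambda b_\lambda b_\lambda'\big]\,d\mu_s\,ds
=-B_{k_\lambda}(a_\lambda,a_\lambda)\le0 .
\]
Compare $\lambda=1$ with $\lambda=0$, and let $\chi$ shrink. Since $b_0(t)=\phi(t)-t$ and $b_1(t)=t-\phi^{-1}(t)$, we get
\begin{equation}
\label{eq.dual}
\int(t-\phi(t))\,d\mu_{s_0}+\int(t-\phi^{-1}(t))\,d\mu_{s_1}\ \le\ (s_1-s_0)(\pi(s_1)-\pi(s_0)).
\end{equation}
By (T2), this extends to $0\le s_0<s_1\le1$. By (\ref{eq.layer}), its left side equals
\[
\int_0^\infty\Big[\tfrac12(\ell_{s_0}-\ell_{s_1})^2-Y(\ell_{s_0},\ell_{s_1})\Big]dh,
\qquad\mbox{where}\quad Y(u,w)=\int_0^u\phi+\int_0^w\phi^{-1}-uw .
\]
The function $Y$ is the gap in Young's inequality. It is non-negative and vanishes on the graph of $\phi$. On $[0,T]^2$ its partial derivatives are at most $T$ in absolute value, so in particular $Y(u,w)\le T(u+w)$.

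Both $\ell_{s_0}$ and $\ell_{s_1}$ are non-increasing in $h$. Hence the points $(\ell_{s_0}(h),\ell_{s_1}(h))$ form a chain in $[0,T]^2$. For any $\zeta>0$ there is a $\phi$ whose graph passes within $\zeta$ of all of them: take a finite $\zeta/2$-dense subset of the chain, perturb it to be strictly increasing in both coordinates and interior to the square, and interpolate. For this $\phi$,
\[
0\le Y(\ell_{s_0},\ell_{s_1})\le T\min(2\zeta,\ \ell_{s_0}+\ell_{s_1}).
\]
Since $\int\ell_s\,dh\le1$, the integral of $Y$ tends to $0$ with $\zeta$, by dominated convergence. So (\ref{eq.dual}) yields (S2).
\end{proof}

From now on, fix a tariff that is not stabilizing. Constants, including those hidden by $O(\cdot)$, depend only on the tariff.

Some $\mu_s$ puts mass on positive rents, since otherwise (S1) and (S2) would hold. By (T2), we may take this $s$ in $(0,1)$. Choose $k$ and $a$ with $B_k(a,a)<0$, and a rational $\gamma>0$ such that $(2\gamma,1-2\gamma)$ contains both $s$ and the support of $k$. By (T1), $\pi(1-2\gamma)>0$.

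The number $B_k(a,a)$ is continuous in $k$ and $a$ for the $C^1$ norm. We may therefore take $a$ to be a rational polynomial. We may likewise take $k(s)=(s-\gamma)^3(1-\gamma-s)^3P(s)$ on $[\gamma,1-\gamma]$ and $k=0$ elsewhere, where $P$ is a rational polynomial that is positive on this interval. Scale $k$ so that $\int k=1$, and write $B=B_k$. Now $k$ is $C^2$, and
\begin{equation}
\label{eq.three}
B(a,a)<0,\qquad B(t,t)=\int\!\!\int kt\,d\mu_s\,ds>0,\qquad B(t^2,t)-B(t,t^2)=\int\!\!\int kt^2\,d\mu_s\,ds>0 .
\end{equation}
A {\em curve} is a map $v:[0,T]\to\R^N$ whose coordinates all belong to $\{0,\pm a,\pm t,\pm t^2\}$. Let $M(v)$ be the $N\times N$ matrix with entries $M(v)_{jl}=B(v_j,v_l)$.

\begin{lemma}
\label{lem.span}
Given a rational $A\in[0,1]^{N\times N}$, one can compute in polynomial time $O(N^2)$ curves $v^r$ and rationals $c_r\ge0$, with $1\le\sum_rc_r\le N^{O(1)}$, such that every entry of $A+\sum_rc_rM(v^r)$ is at most $1/(8N)$ in absolute value.
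\end{lemma}

\begin{proof}
Let $\one_j$ be the $j$th unit vector. By (\ref{eq.three}), for $j\ne l$ the matrix $M(t^2\one_j+t\one_l)$ is a symmetric matrix plus a positive multiple of $\one_j\one_l^\top$. Adding a non-negative combination of these matrices makes $A$ symmetric.

A symmetric matrix is a linear combination of the matrices $uu^\top$ with $u=\one_j$ or $u=\one_j+\one_l$. The matrices $M(au)=B(a,a)uu^\top$ and $M(tu)=B(t,t)uu^\top$ have opposite signs, so a non-negative combination of them cancels what remains.

All coefficients are polynomially bounded. They depend on a fixed number of values of $B$, which can be computed to any inverse polynomial accuracy by (T2) and (T3). Finally, include the zero curve with coefficient $1$.
\end{proof}

\subsection{The reduction}

Chen, Deng and Teng \cite{CDT} proved that, for every $c>0$, finding an $n^{-c}$-approximate Nash equilibrium of an $n\times n$ bimatrix game with payoffs in $[0,1]$ is PPAD-hard. It follows that, given $A\in[0,1]^{N\times N}$, it is PPAD-hard to find a probability vector $q$ with
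\begin{equation}
\label{eq.nash}
(Aq)_j\le q\cdot Aq+1/N\qquad\mbox{for all } j .
\end{equation}
Indeed, rescale the two payoff matrices $A_1,A_2$ into $[1/2,1]$ and let $A=\left(\begin{smallmatrix}0&A_1\\A_2^\top&0\end{smallmatrix}\right)$. Suppose that the two halves of $q$ have masses $\theta$ and $1-\theta$. Then $\max_j(Aq)_j\ge1/4$ and $q\cdot Aq\le2\theta(1-\theta)$, so $\theta(1-\theta)\ge1/16$ for $N\ge8$. The normalized halves then form an $O(1/N)$-approximate equilibrium.

As in constructions of arbitrary excess demand functions \cite{Debreu74}, we will prescribe the income effects of the traders. The difficulty is that we must work with the income distribution that the tariff imposes.

\begin{proof}[Proof of Theorem \ref{thm.main}(b)]
Given $A$, take $v^r$ and $c_r$ from Lemma \ref{lem.span}, and let $C=\sum_rc_r$. Let $1/\eta$ be an integer that is a sufficiently large constant multiple of $\lceil C\rceil N$, and let $\eps=\eta^3$. Put $\theta_0=\pi(1-2\gamma)/4$ and $K=\lceil4/(\gamma\theta_0)\rceil$.

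{\em The market.} There are $N$ {\em ordinary} goods and $K$ {\em special} goods. Give every curve zero coordinates on the special goods. Extend it to $[0,\infty)$ by multiplying its polynomials by a fixed $C^2$ piecewise-polynomial function that equals $1$ on $[0,T]$ and $0$ beyond $T+1$. A trader is described by a curve $v$, a number $w\in[\gamma,1-\gamma]$ and a special good $\nu$, called her {\em class}. She owns $w-\eta v_j(0)$ of each ordinary good $j$, none of good $\nu$, and one unit of every other special good. For each good $j$, let
\[
\xi_j(\tau)=\tau+\eta\,(v_j(\tau)-v_j(0)),\qquad\mbox{and let}\qquad f(x)=\min_j\Big(1-\exp\big(-\xi_j^{-1}(x_j)\big)\Big).
\]
For small $\eta$ we have $1/2\le\xi_j'\le2$ and $\xi_j''+\xi_j'>0$. The $j$th term of the minimum has derivative $1/(\exp(\tau)\,\xi_j'(\tau))$ at $x_j=\xi_j(\tau)$, and this is positive and decreasing. So $f$ is continuous, monotone and concave. Comparing two of its values amounts to comparing algebraic numbers of bounded degree, which takes polynomial time.

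Half of the mass consists of {\em fillers}, who have $v=0$ and $w=1-\gamma$. In the other half, $v$ equals $v^r$ with probability $c_r/(2C)$, and $-v^r$ with the same probability. Independently, $w$ is a multiple of $\eta^2$, chosen with probability proportional to $k(w)$. In both halves the class is uniform and independent of $v$ and $w$. The number of types is polynomial.

A trader lacks the good of her class, so $f(\omega)=0$, $e(p)=0$ and $s(p)=p\cdot\omega$. Define $\tau(p,t)$ by $p\cdot\xi(\tau)=t$. Then $\xi(\tau(p,t))$ is $0$-optimal for $(p,t)$. Let $Z^\circ(p)$ be the excess demand of these exact responses. It is continuous on $\Delta$ by (T2). By Brouwer's theorem, some $p$ is the projection of $p+Z^\circ(p)$ onto $\Delta$, and this $p$ is an equilibrium.

Now let $p$ be the prices of any $\eps$-equilibrium, with excess demand $Z$, and write $Z^\circ=Z^\circ(p)$.

{\em Passing to exact responses.} Let $x$ be $\eps$-optimal for $(p,t)$, and let $\bar\tau=\min_j\xi_j^{-1}(x_j)$. Then $x\ge\xi(\bar\tau)$, and these two bundles have equal utility. By (O3), $p\cdot\xi(\bar\tau)\ge t-\eps$. Hence $\bar\tau\ge\tau(p,t)-2\eps$, and $x\ge\xi(\tau(p,t))-4\eps\one$. By (O2), $p\cdot x\le p\cdot\xi(\tau(p,t))+\eps$. Each coordinate of $\xi(\tau(p,t))$ is $O(1)$ and is $4$-Lipschitz in $t$. So by (T2), replacing $\hat s$ by $s(p)$ changes the trade of these bundles by $O(\eps)$. Therefore $Z^\circ_j\le Z_j+O(\eps)$ and $p\cdot Z\le p\cdot Z^\circ+O(\eps)$, which gives
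\begin{equation}
\label{eq.vi}
\max_jZ_j^\circ\le p\cdot Z^\circ+O(\eps).
\end{equation}

{\em Special goods are almost free.} At most $1/\gamma\le K/2$ classes $\nu$ have $p_\nu>\gamma$. A filler of any other class has surplus at least $(1-\gamma)^2\ge1-2\gamma$. By (T1), the mass of served traders is therefore at least $\theta_0$. A served trader's net purchase of an ordinary good $j$ is
\begin{equation}
\label{eq.net}
\tau-w+\eta v_j(\tau).
\end{equation}
Her net purchase of a special good $\nu$ is $\tau$ if $\nu$ is her class, and $\tau-1$ otherwise. Since $w\le1-\gamma$ and each class has mass $1/K$,
\[
Z^\circ_\nu-Z^\circ_j\le-\gamma\theta_0+1/K+O(\eta)\le-\gamma\theta_0/2 .
\]
By (\ref{eq.vi}), the total price of the special goods is $O(\eps)$. Let $q$ be $p$ with these prices set to $0$ and the rest renormalized. Then $\|p-q\|_1=O(\eps)$, and (\ref{eq.vi}) holds with $q\cdot Z^\circ$ in place of $p\cdot Z^\circ$.

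{\em Ordinary goods encode $A$.} The term $\tau-w$ in (\ref{eq.net}) is the same for all ordinary goods, so we need only expand $v_j(\tau)$. Fix a curve $v$, and put $u=q\cdot v(0)$. We have
\[
s(p)=w-\eta u+O(\eta^3),\qquad \tau(p,t)=t-\eta\,q\cdot(v(t)-v(0))+O(\eta^2).
\]
Let $I_j(s)=\int v_j\,d\mu_s$. By Taylor's theorem and (T2),
\[
\int v_j(\tau(p,t))\,d\mu_{s(p)}(t)=I_j(w-\eta u)-\eta\int v_j'(t)\;q\cdot(v(t)-v(0))\,d\mu_w(t)+O(\eta^2).
\]
The two main terms are $O(1)$-Lipschitz in $w$. So averaging over the grid of $w$'s agrees with integrating against $k$, up to $O(\eta^2)$. Moreover, since $k$ is $C^2$,
\[
\int k(w)I_j(w-\eta u)\,dw=\int k(s+\eta u)I_j(s)\,ds=\int kI_j+\eta u\int k'I_j+O(\eta^2).
\]
By the definition of $B$, the average over $w$ is therefore
\[
\int kI_j-\eta\,(M(v)q)_j+O(\eta^2).
\]
The first term is odd in $v$ and the second is even, so the first cancels between $v^r$ and $-v^r$. Fillers have $v=0$. Summing (\ref{eq.net}) over all traders, we find a number $\Lambda$ such that, for every ordinary good $j$,
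\[
Z_j^\circ=\Lambda-\frac{\eta^2}{2C}\sum_rc_r\,(M(v^r)q)_j+O(\eta^3).
\]
Substitute this into $Z^\circ_j\le q\cdot Z^\circ+O(\eta^3)$. The term $\Lambda$ cancels, and Lemma \ref{lem.span} gives
\[
(Aq)_j\le q\cdot Aq+\frac1{4N}+O(C\eta).
\]
By the choice of $\eta$, the vector $q$ satisfies (\ref{eq.nash}).
\end{proof}

\section{Existence, Uniqueness and the Welfare Theorems}

\begin{theorem}
Under a stabilizing tariff, every market has an equilibrium. Suppose that in some equilibrium a positive mass of served traders receive strictly positive bundles, at which their utility functions are differentiable with non-zero gradient. Then the equilibrium prices are unique.
\end{theorem}

\begin{proof}
The function $e$ is continuous on $\Delta$. It is upper semicontinuous as an infimum of linear functions. It is lower semicontinuous because, for every $\zeta>0$, all prices near $p$ dominate $(1-\zeta)p$.

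Take $\eps$-equilibria from Theorem \ref{thm.main}(a), with $\eps\to0$, prices $p^\eps$ and excess demands $Z^\eps$. For each type, consider the joint measure of rents and bundles $(t,x)$ of its served traders. By Condition 2 and (O2), the integrals of $x$ are bounded, so these measures are tight. Pass to a subsequence along which they converge weakly and $p^\eps\to p$. By (T2), the limiting measure of rents is $\mu_{s(p)}$.

Every $(t,x)$ in the support of the limit is a limit of $\eps$-optimal pairs, so it satisfies (O1) and (O2) exactly. If $f(y)\ge f(x)$ and $\zeta>0$, then $y+\zeta\one$ is better than all bundles near $x$. Hence $p\cdot y+\zeta\ge e(p)+t$, which gives (O3). By convexity, the conditional mean of $x$ given $t$ defines a $0$-response. Let $Z$ be the resulting excess demand. Bundles are non-negative, so $Z_j\le\liminf Z_j^\eps$. Also $p^\eps\cdot Z^\eps$ tends to $\sum_im_i\int(t-s_i(p))\,d\mu_{s_i(p)}=p\cdot Z$. So $p$ is an equilibrium.

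Next, let $(p,Z)$ be the equilibrium in the hypothesis, and let $(q,Z')$ be another. Condition 2 gives $(p-q)\cdot(Z-Z')\ge0$. This quantity is a weighted sum, over pairs of groups of the same type, of terms that are non-positive by Theorem \ref{thm.law}. So every term is $0$, and (\ref{eq.slack}) is tight almost everywhere. Thus almost every bundle $x$ of the first equilibrium minimizes both $p\cdot y$ and $q\cdot y$ subject to $f(y)\ge f(x)$. If $x$ is strictly positive and $\nabla f(x)\ne0$, then $p$ and $q$ are both proportional to $\nabla f(x)$. Hence $p=q$.
\end{proof}

Finally, the classical proofs of the welfare theorems carry over. The second theorem has its usual form for exchange markets, in which endowments are redistributed. This differs from the form that fails for quasiconcave utilities in \cite{Va10}, in which only money is redistributed.

\begin{theorem}
Under any tariff, in an equilibrium with positive prices, the bundles of the served traders are Pareto optimal among those traders. If $\mu_0$ is concentrated at $0$, then any Pareto optimal allocation of bundles in $[0,1]^g$ to the types is an equilibrium allocation when it is taken as the endowment.
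\end{theorem}

\begin{proof}
By (O3), a bundle at least as good as a trader's own costs at least as much. With positive prices, a strictly better bundle costs strictly more. A Pareto improvement would therefore raise the total value of the bundles, which a redistribution cannot do.

Now let $(\omega_i)$ be Pareto optimal. By monotonicity, the convex set $\{\sum_im_iy_i\mid f_i(y_i)\ge f_i(\omega_i)\ \forall i\}$ contains no point strictly below $\sum_im_i\omega_i$ in every coordinate. A separating hyperplane gives $p\in\Delta$ with $\sum_im_ie_i(p)\ge\sum_im_i\,p\cdot\omega_i$. So every surplus is $0$, every rent is $0$, and keeping one's endowment is a $0$-response. The excess demand is $0$.
\end{proof}

\end{document}
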